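# Testing convex and discrete convic functions with logarithmically many oracle calls in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, a discrete convic function on the integer points of a ball of radius $\rho$ can be minimized with $O(\log\rho)$ comparisons [1]. That algorithm takes convicity on trust. We show that the assumption can be tested at the same cost. For every fixed dimension $n$ we give a randomized algorithm that makes $O(\varepsilon^{-1}\log\rho)$ comparisons at integer points. It always accepts a discrete convic function, and with probability at least $2/3$ it rejects a function that must be changed on an $\varepsilon$-fraction of the domain to become discrete convic. With function values in place of comparisons, it tests convexity. On the grid $\{-N,\dots,N\}^n$ with $N^{-1/2}\le\varepsilon\le1/9$, the complexity of both problems is $\Theta(\varepsilon^{-1}\log N)$, with constants depending on $n$. Only oracle calls are counted. In contrast, if distance is measured by an unknown distribution, then $N^{\Omega(1)}$ calls and samples are necessary, for convexity when $n\ge4$ and for discrete convicity when $n\ge5$.

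## 1. Introduction

Oracle algorithms for integer minimization rest on an assumption about the objective function. A weak assumption that suffices is *discrete convicity*, introduced in [2] under the name *discrete conic*. Veselov, Gribanov, Zolotykh and Chirkov [1] minimize such a function on the integer points of an $n$-dimensional ball of radius $\rho$ with $2^{O(n^2\log n)}\log\rho$ comparisons, all made at integer points. Their theorem has since been applied to integer quadratic programming [3].

When a function is available only through an oracle, one would also like to check the assumption. A single altered value can destroy it, so the reasonable task is that of property testing: to distinguish functions that have the property from those that are $\varepsilon$-far from it.

For convexity this problem goes back to Parnas, Ron and Rubinfeld [4]. They solved it on a segment of $N$ points with $O(\varepsilon^{-1}\log N)$ evaluations and asked about higher dimensions. For fixed $n\ge2$ and $\varepsilon$, the best published upper bound we know of on a grid of side $N$ is $O(N^{n-1})$, due to Ben-Eliezer [5] (see the discussion in [6]).

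Belovs, Blais and Bommireddi [6] proved the lower bound $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ on a segment. They also showed that non-adaptive testers need $\Omega((N/n)^{n/2})$ evaluations for $n\ge2$, and they tested convexity on a $3\times N$ stripe with $O(\varepsilon^{-1}\log^2N)$ adaptive evaluations. Their Open Problem 1 asks whether polylogarithmically many evaluations suffice on a square grid, and they ask the same for every fixed dimension.

In this paper we determine the order of the complexity in every fixed dimension. Namely, we test convexity with $O(\varepsilon^{-1}\log\rho)$ evaluations and discrete convicity with $O(\varepsilon^{-1}\log\rho)$ comparisons, in both cases with one-sided error (Theorem 1). On a cubic grid with $N^{-1/2}\le\varepsilon\le1/9$, these bounds are optimal up to a factor depending on $n$ (Theorem 2). That factor is large, and we make no claim about running time.

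The testers of [6] for the segment and the stripe also work when distance is measured by an unknown distribution. We prove that this cannot continue in all dimensions. Such a tester needs $\Omega(N^{1/8})$ calls and samples for convexity when $n\ge4$, and $\Omega(N^{1/12})$ for discrete convicity when $n\ge5$ (Theorem 3).

As in the one-dimensional testers of [7, 6], we attach a check to each point so that the points that pass are consistent with one another. A point $x$ computes an affine function $\ell_x$ and tries to prove that $x$ minimizes $f-\ell_x$. The proof follows the plan of [1], which goes back to Lenstra [8]: values at a few integer points of an ellipsoid exclude part of the space, and a thin ellipsoid is split into lattice hyperplanes. The exclusion of a point $y$ is justified only if $f$ is convex on these few points together with $y$. So every point also examines all the ellipsoids that could be used to exclude it.

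Three ingredients keep the total cost at a single logarithm.

1. Clarkson's reweighting [9] finds $\ell_x$ with a constant number of oracle calls per round.
2. The ellipsoids approximate sets $\{f\le h\}$, with $h$ affine, whose centroids lie in the subspace being searched. This variant of Caffarelli's centred sections [10] keeps its form when the dimension drops.
3. A packing argument, related to the cap coverings of Bárány and Larman [11], shows that an average point meets $O(\log\rho)$ such ellipsoids in all dimensions together.

Section 2 contains the definitions, and Section 3 constructs $\ell_x$. Sections 4 and 5 deal with the ellipsoids. The algorithm is given in Section 6 and the lower bounds in Section 7.

## 2. Main definitions and notations

The dimension $n$ is fixed. The letters $c,C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are positive and depend only on $n$. Let $B_\rho$ be the Euclidean ball of radius $\rho\ge 2$ centred at the origin. The domain $D$ is the set of integer points of a convex set that contains $B_{\rho/(4n)}$ and lies in $B_\rho$, for example a ball or a cube. Thus $\operatorname{conv}D\cap\mathbb Z^n=D$ and $|D|\ge c\rho^n$. We assume that $\rho$ exceeds a large constant, since otherwise all of $D$ can be inspected.

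Let $X\subset\mathbb R^n$ be finite. A function $f:X\to\mathbb R$ is *convex* if $f(y)\le\sum\lambda_if(x_i)$ whenever $y\in X$ is a convex combination $\sum\lambda_ix_i$ of points of $X$. It is enough to check this for affinely independent $x_i$. Equivalently, every $x\in X$ has a *support*, that is, an affine function $\ell$ with $\ell(x)=f(x)$ and $\ell\le f$ on $X$. The maximum of such supports extends $f$ to a convex function on $\mathbb R^n$.

The function $f$ is *discrete convic* if $f(y)\le f(z)$ for all $y,z\in X$ such that
$$z\in y+\operatorname{cone}\{y-x:\ x\in X,\ f(x)\le f(y)\}.$$
Convex functions are discrete convic. The following converse is known in utility theory [12].

**Lemma 1.** *A function $f$ on a finite set $X$ is discrete convic if and only if $M^f$ is convex for all sufficiently large $M$. A discrete convic function on $X\subseteq D$ extends to a discrete convic function on $D$.*

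*Proof.* Convicity depends only on the order of the values, which gives sufficiency. Let $f$ be discrete convic, and take one of the finitely many convex combinations $y=\sum\lambda_ix_i$ with affinely independent $x_i$ and $\lambda_i>0$. If some $f(x_i)>f(y)$, the required inequality holds for large $M$. Otherwise $x_j=y+\sum_{i\ne j}(\lambda_i/\lambda_j)(y-x_i)$ shows that $f(x_j)=f(y)$ for every $j$. To extend $f$, extend $M^f$ to a positive convex function and take its logarithm to base $M$. ∎

A function on $D$ is *$\varepsilon$-far* from a class if it differs from every member in at least $\varepsilon|D|$ points. An *$\varepsilon$-tester* accepts members and rejects $\varepsilon$-far functions, each with probability at least $2/3$. It has *one-sided error* if it never rejects a member. For $x,y\in D$, the *$0$-order oracle* returns $f(x)$, and the *comparison oracle* tells whether $f(x)\le f(y)$.

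To treat both oracles at once, we access the function only through *sign tests*. A sign test asks for the sign of a linear form $\sum c_jf(x_j)$ with $O(1)$ terms and known coefficients. For a given $D$, all our sign tests come from a finite list.

Consider a system of $O(1)$ linear equations and weak or strict inequalities in $O(1)$ unknowns, with known coefficients and with such forms as right-hand sides. By Fourier–Motzkin elimination, $O(1)$ sign tests decide whether it is solvable. In particular, they decide convexity on a set of $O(1)$ points.

A *flat* $V$ is the affine hull of a nonempty set of integer points, and $\vec V$ is the parallel linear subspace. Volume in $V$ is normalized so that $\mathbb Z^n\cap\vec V$ has determinant $1$. An *ellipsoid in $V$* has the same dimension as $V$, which is at least $1$. For such an ellipsoid $E$ we write:

- $\lambda E$ for its dilate about its centre;
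- $E^0$ for its translate centred at the origin, and $\|\cdot\|_E$ for the norm with unit ball $E^0$;
- $\mu(E)$ for the covering radius, the largest $\|\cdot\|_E$-distance from a point of $V$ to $\mathbb Z^n\cap V$.

The Voronoi cell of the lattice lies in $\mu(E)E^0$. Hence $\operatorname{vol}(\mu(E)E)\ge1$, and
$$\mu(E)\le\tfrac12\quad\Longrightarrow\quad 2^{-n}\operatorname{vol}E\le|E\cap\mathbb Z^n|\le2^n\operatorname{vol}E.\tag{1}$$

For a linear functional $a$ on $\vec V$ put $w_a(E)=\max_{E^0}a$. If $a\ne0$ is integer-valued on $\mathbb Z^n\cap\vec V$, then the integer points of $V$ lie in flats parallel to $\ker a$, called the *layers* of $a$, and $w_a(E)\mu(E)\ge1/2$. By the transference theorem [13], we can fix such a functional $a=a(E)$ with
$$w_a(E)\,\mu(E)\le n.\tag{2}$$

**Lemma 2.** *If $\dim V\ge2$ and $H$ is a layer of $a=a(E)$, then $\mu(E^0\cap\vec H)\le4n^2\mu(E)$.*

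*Proof.* Let $k=\dim V$. The last successive minimum is at most twice the covering radius, so there are independent lattice vectors $b_1,\dots,b_k$ of norm at most $2\mu(E)$. By (2), $|a(b_i)|\le2n$, and we may assume $a(b_1)\ne0$. The vectors $a(b_1)b_i-a(b_i)b_1$, $i\ge2$, are independent, lie in $\mathbb Z^n\cap\vec H$, and have norm at most $8n\mu(E)$. The covering radius is at most half the sum of their norms. ∎

We also use the following fact, obtained by comparing support functions.

(N) If every point of a Euclidean ball of radius $r$ is within distance $\eta<r/2$ of a finite set $Y$, then the convex hull of the points of $Y$ in the ball contains the concentric ball of radius $r-2\eta$.

## 3. The supporting hyperplane construction

The cut in [1] removes a constant part of the volume of an ellipsoid. We need to remove almost all of an arbitrary measure, using points chosen in advance.

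The tool is the radial isotropy theorem [14, 15]. Suppose that a distribution on finitely many nonzero vectors $v\in\mathbb R^m$ gives every linear hyperplane weight less than $1/m$. Then for some invertible $A$ the vector $u=Av/|Av|$ satisfies $\mathbf E\,uu^\top=I/m$. This theorem was applied to comparison queries for linear functions in [16].

**Lemma 3.** *Let $\nu$ be a probability measure on $D$ and $\tau>0$. There is a set $Q\subseteq D$, of size bounded in terms of $n$ and $\tau$, such that for every $h:Q\to\mathbb R$ the union of the cones*
$$q+\operatorname{cone}\{q-p:\ p\in Q,\ h(p)\le h(q)\},\qquad q\in Q,$$
*has measure at least $1-\tau$.*

*Proof.* We claim that there are at most $n+1$ points $q_i\in D$ such that each cone $q_i+\operatorname{cone}\{q_i-q_j:j\ne i\}$ has measure at least $c$.

The lemma follows from the claim. For each $i$, delete the $i$-th cone, renormalize, and apply the claim again, down to a depth $r$ with $(1-c)^r\le\tau$. Let $Q$ consist of all points in this tree. Given $h$, follow at each node the point with the largest value of $h$.

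We prove the claim by induction on the dimension $k$ of the flat spanned by the support of $\nu$. The case $k=0$ is trivial. Below we fix a small constant $\eta$, and then a constant $\gamma\le1/(k+1)$ that is small in terms of $\eta$. If a hyperplane of the flat has measure at least $\gamma$, we restrict $\nu$ to it and use induction. Suppose there is no such hyperplane.

Identify the flat with $\mathbb R^k$ and apply the isotropy theorem to the vectors $(y,1)$. After composing $A$ with an orthogonal map and a scalar, we may assume that it preserves the last coordinate. So in suitable affine coordinates the vector $u(y)=(y,1)/|(y,1)|$ satisfies $\mathbf E\,uu^\top=I/(k+1)$. Integer points will still mean points of the original lattice.

For independent copies of $u$,
$$\mathbf E\det(u_0,\dots,u_k)^2=\frac{(k+1)!}{(k+1)^{k+1}}=:2\Delta^2 .$$
Since $|\det|\le1$, we have $|\det|\ge\Delta$ with probability at least $\Delta^2$. Divide the sphere into $O(\eta^{-k})$ parts of diameter at most $\eta$, and discard the parts of measure below a constant $c(\eta)$, chosen so that their total measure is less than $\Delta^2/(k+1)$. We obtain support points $y_0,\dots,y_k$ such that the vectors $u_i=u(y_i)$ satisfy $|\det(u_0,\dots,u_k)|\ge\Delta$ and each set
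$$Y_i=\{y:\ |u(y)-u_i|\le\eta\}$$
has measure at least $c(\eta)$.

Expanding the determinant shows that the last coordinates of the $u_i$ sum to at least $\Delta$. For small $\eta$, some $Y_i$ therefore lies in the ball of radius $2(k+1)/\Delta$. If the covering radius in the present coordinates exceeded $\eta$, then by (2) this ball would meet only $O(1/\eta)$ layers, and one of them would have measure at least $\gamma$. Hence every point is within $\eta$ of an integer point.

Put $s_i=u_i+\sum_ju_j$, so that
$$u_i=s_i-\frac1{k+2}\sum_js_j.$$
The last coordinate $\sigma_i$ of $s_i$ lies in $[\Delta,k+2]$. Choose an integer point $q_i$ such that $s_i'=\sigma_i(q_i,1)$ is within $(k+2)\eta$ of $s_i$. The matrices $(u_j)$ and $(s_j)$ have inverses of norm $O(1)$. So for small $\eta$:

- $s_i'$ has positive coordinates in the basis $(u_j)$, whence $q_i\in\operatorname{conv}\{y_j\}$ and $q_i\in D$;
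- for $y\in Y_i$, the coordinates of $u(y)$ in the basis $(s_j')$ are negative for all $j\ne i$.

The second statement means that $Y_i$ lies in the $i$-th cone. ∎

**Lemma 4.** *For $x\in D$, a deterministic procedure using $O(\log\rho)$ sign tests either fails or returns an affine function $\ell_x$ with $\ell_x(x)=f(x)$, whose coefficients are linear forms in at most $n+1$ values of $f$. If $f$ is convex on $D$, it returns a support at $x$.*

*Proof.* For $R\subseteq D$ let $g(R)$ be the shortest vector $g$ satisfying
$$g^\top(y-x)\le f(y)-f(x)\qquad(y\in R).$$
By the optimality conditions, $R$ contains a *basis* $R'$: a set of at most $n$ tight constraints with independent normals, such that $g(R')=g(R)$ lies in the span of these normals. If $|R|=O(1)$, then $O(1)$ sign tests find a basis or detect infeasibility. In the latter case the procedure fails.

Start with $R=\varnothing$ and unit weights on $D$. Repeat the following round $\lceil6n\ln|D|\rceil$ times.

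1. Take $Q$ from Lemma 3 for the normalized weights and $\tau=1/(2n)$.
2. Put $g=g(R\cup Q)$ and replace $R$ by a basis of $R\cup Q$.
3. For $h(y)=f(y)-g^\top y$, double the weight of every point outside the cones of Lemma 3.

Return $\ell_x(y)=f(x)+g^\top(y-x)$.

Let $f$ be convex, let $g^*=g(D)$, and let $R^*$ be a basis of $D$. Since $h$ is discrete convic, a point $y$ in the cone with apex $q$ satisfies $h(y)\ge h(q)\ge h(x)$. So every violated constraint has its weight doubled.

We always have $|g|\le|g^*|$. If $g\ne g^*$, uniqueness of the shortest solution implies that $g$ violates a constraint of $R^*$. After $T$ such rounds,
$$2^{T/n}\le|D|\left(1+\tfrac1{2n}\right)^T,$$
so $T<6n\ln|D|$. Thus $g=g^*$ in some round. The norm $|g|$ never decreases, so $g=g^*$ in all later rounds. ∎

## 4. Cells and chains

It is convenient to work with a function on all of $\mathbb Z^n$. Let $d(y)=\operatorname{dist}(y,\operatorname{conv}D)^2-\eta$, where $\eta\in(0,1)$ is so small that $d>0$ on $\mathbb Z^n\setminus D$. Put
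$$\hat f(y)=\omega|y|^2+\begin{cases}f(y),&y\in D,\\ W\,d(y),&y\in\mathbb Z^n\setminus D.\end{cases}$$
The outcomes of finitely many sign tests for $\hat f$ are the same for all small $\omega>0$ and large $W$, and each is determined by at most one sign test for $f$. From now on all procedures, including that of Lemma 4, are applied to $\hat f$.

By *the convex case* we mean that $f$ is convex, $\omega$ is fixed, and $W$ is large. Let $\tilde f$ be a maximum of finitely many affine functions extending $f$. Then $\hat f$ is the restriction to $\mathbb Z^n$ of the strictly convex function
$$\varphi(y)=\max\{\tilde f(y),W d(y)\}+\omega|y|^2 .$$
The finitely many functions $\ell=\ell_x$ do not depend on $W$, and $|y|^2/2-\rho^2-1\le d(y)\le|y|^2$. So we may assume that they satisfy
$$\ell\le\varphi\ \text{ on }\mathbb Z^n,\qquad \tfrac13|y|^2-3\rho^2\le\frac{\varphi(y)-\ell(y)}W\le3|y|^2+3\rho^2\ \text{ on }\mathbb R^n.\tag{3}$$

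Denote
$$\alpha=\frac1{16n},\quad\beta=2^{-n-1},\quad\delta=\frac{\alpha\beta^3}{64},\quad\kappa=\frac{65}{\alpha\beta},\quad\Lambda=72n,\quad\theta_k=\frac{\delta}{(16n^2)^{k}}.$$

Call two ellipsoids $G,G'$ in a flat $V$ *close* if $G\subseteq2G'$ and $G'\subseteq2G$. Take a maximal family of pairwise non-close ellipsoids, double its members, and call the results *standard*. For every ellipsoid $G$ in $V$:

- (S1) some standard $E$ satisfies $G\subseteq E$ and $E^0\subseteq4G^0$;
- (S2) the number of standard $E\subseteq G$ with $\operatorname{vol}E\ge\lambda^{-1}\operatorname{vol}G$ is bounded in terms of $n$ and $\lambda$.

The first property follows from maximality. The second follows from compactness, after an affine map that takes $G$ to the unit ball.

A *cell* is a standard ellipsoid $E\subseteq B_{\Lambda^2\rho}$ with $\mu(E)\le\delta$. It is *thin* if $\mu(E)\ge\theta_n/4$. A cell has volume between $1$ and $O(\rho^n)$, and its integer points span its flat, so there are finitely many cells. For a cell $E$ in $V$, fix a set $Q(E)\subseteq\mathbb Z^n\cap V$ of $O(1)$ points such that every point of $4E$ is within $\|\cdot\|_E$-distance $2\delta$ of $Q(E)$.

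A *witness* for $E$ is a pair $(h,z)$, with $h$ affine on $V$ and $z\in V$, such that
$$z+2\alpha E^0\subseteq\operatorname{conv}P\subseteq E,\qquad\text{where }P=\{q\in Q(E):\hat f(q)\le h(q)\}.$$
A cell is *valid* if it has a witness. This is decided by $O(1)$ sign tests, by trying all sets $P$. For the first feasible $P$ we fix one suitable $z$ and call $z+\alpha E^0$ the *core* of $E$.

**Lemma 5.** *Let $(h,z)$ be a witness for a cell $E$ in $V$, and let $y\in\mathbb Z^n\cap V$. If $\hat f$ is convex on $Q(E)\cup\{y\}$ and $\hat f(y)\le h(y)$, then $y\in7E$. In the convex case, $\{y\in V:\varphi(y)\le h(y)\}\subseteq7E$.*

*Proof.* Suppose that $\|y-z\|_E>6$. Let $v$ be the point of the segment $[z,y]$ at distance $3$ from $z$. Its distance from the centre of $E$ is between $2$ and $4$, and $v+\alpha E^0\subseteq\operatorname{conv}(P\cup\{y\})$. The set $v+\alpha E^0$ misses $E$ and contains a point $q\in Q(E)$. Convexity gives $\hat f(q)\le h(q)$, so $q\in P\subseteq E$, a contradiction. The same argument applies to $\varphi$. ∎

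**Lemma 6.** *Let $\varphi$ be convex and $h,h'$ affine on $V$. Put $S=\{\varphi\le h\}$ and $S'=\{\varphi\le h'\}$. If $z\pm u\in S$ and $h(z)\le h'(z)$, then $z\in S'$ and $u\in S'-S'$.*

*Proof.* The values of $\varphi-h'$ at $z+u$ and $z-u$ have sum at most $2h(z)-2h'(z)\le0$. So $S'$ contains $z$ and at least one of these two points. ∎

A family of cells in one flat is *nested* if it can be ordered so that $E\subseteq\kappa E'$ whenever $E$ precedes $E'$.

**Lemma 7.** *A nested family has $O(\log\rho)$ members, and its thin members have $O(1)$ different functionals $a(E)$.*

*Proof.* The members with volume in $[v,2v]$ lie in the $\kappa$-dilate of the last of them, so by (S2) there are $O(1)$ of them. This proves the first statement.

Let $E_1$ be the first member. For a thin member $E$, (2) gives $w_{a(E)}(E_1)\le4\kappa n/\theta_n$. Distinct integer-valued functionals are at distance at least $1$ in the norm $a\mapsto w_a(E_1)$. Hence only $O(1)$ of them satisfy this bound. ∎

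In the convex case, the cells whose cores contain a given point form a nested family. For an arbitrary function this has to be checked, and the next lemma does so. Its proof uses a symmetric version of the shallow cut of [1].

**Lemma 8.** *For a flat $V$ of positive dimension and an integer point $z\in V\cap B_{\Lambda^2\rho}$, a deterministic procedure using $O(\log\rho)$ sign tests marks some of the cells in $V$ that contain $z$ as* confirmed at $z$*, so that:*

1. *for every $f$, the cells in $V$ confirmed at $z$ form a nested family;*
2. *in the convex case, every valid cell in $V$ whose core contains $z$ is confirmed at $z$.*

*Proof.* Let $s(u)=\hat f(z+u)+\hat f(z-u)$, $r=\beta/2$ and $r'=r(1-\beta^2/8)$. We construct ellipsoids $A_0=\vec V\cap B_{\Lambda^2\rho},A_1,\dots$ centred at the origin.

If $\mu(A_i)>\delta/\alpha$, we stop. Otherwise (N) gives a set $Y_i$ of $O(1)$ nonzero integer vectors with
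$$r'A_i\subseteq\operatorname{conv}Y_i\subseteq rA_i.$$
Let $b_i$ maximize $s$ on $Y_i$. In the inner product with unit ball $A_i$, put $e=b_i/\|b_i\|$ and
$$A_{i+1}=\{u:\ \beta^{-2}(u,e)^2+\|u-(u,e)e\|^2\le2\}.$$
The volume is at least halved at each step, so there are $O(\log\rho)$ steps.

We declare a cell $E\ni z$ confirmed if, for some $j$,
$$\alpha E^0\subseteq A_0\cap\dots\cap A_j\qquad\text{and}\qquad A_j\subseteq(32/\beta)E^0 .$$
If $E$ and $E'$ are confirmed with indices $j\ge j'$, then $\alpha E^0\subseteq A_{j'}\subseteq(32/\beta)E'^0$. Hence $E\subseteq z+2E^0\subseteq\kappa E'$. This proves statement 1.

In the convex case, $\varphi$ extends $s$ to an even convex function on $\vec V$. We claim that
$$u\in A_i,\quad s(u)<s(b_i)\qquad\Longrightarrow\qquad u\in A_{i+1}.\tag{4}$$
Indeed, $s\le s(b_i)$ on $r'A_i$, so $b_i$ is not an interior point of $\operatorname{conv}(\{u\}\cup r'A_i)$. Thus some unit vector $\xi$ satisfies $(\xi,b_i)\ge\max\{(\xi,u),r'\}$. Then $(\xi,e)\ge r'/r$, so $\|\xi-e\|\le\beta/2$ and $(u,e)\le r+\beta/2=\beta$. The same holds for $-u$, and (4) follows.

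Let $z$ lie in the core of $E$, and let $h$ come from the witness defining the core. Put $L=\{u:s(u)\le2h(z)\}$. Then $\alpha E^0\subseteq L$. If $u\in L$, one of $z\pm u$ satisfies $\varphi\le h$, so $L\subseteq8E^0$ by Lemma 5.

Let $j$ be the first index at which either the process stops or $b_j\in L$. By (4), $\alpha E^0\subseteq A_0\cap\dots\cap A_j$. In particular $\mu(A_j)\le\delta/\alpha$, so the process does not stop at $j$. Hence $b_j\in L$, which gives $r'A_j\subseteq L\subseteq8E^0$. Since $r'\ge\beta/4$, the cell is confirmed. ∎

A *chain* is a sequence of valid cells $E_0,\dots,E_r$ in flats $\mathbb R^n=V_0\supseteq\dots\supseteq V_r$ such that:

- (C1) $E_0\subseteq B_{\Lambda\rho}$ and $B_\rho\subseteq\Lambda E_0$;
- (C2) either $V_{i+1}=V_i$, or $E_i$ is thin and $V_{i+1}$ is a layer of $a(E_i)$ that meets $E_i$;
- (C3) $7E_i\cap V_{i+1}\subseteq\Lambda E_{i+1}$, and $E_j\subseteq\Lambda E_i$ for all $i<j$.

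In the second case of (C2), $E_i$ is called a *gate* of the chain. The cell $E_r$ is its *end*.

By (S2) there are $O(1)$ possible cells $E_0$. Each cell $E_i$ also has $O(1)$ possible successors. Indeed, (2) leaves $O(1)$ choices for $V_{i+1}$. With $G=E_i^0\cap\vec V_{i+1}$, the cell $E_{i+1}$ lies in a translate of $2\Lambda G$, while $\Lambda E_{i+1}$ contains a translate of $6G$, so (S2) applies.

Suppose we restrict chains to cells with some property decidable by $O(1)$ sign tests. Then we can *list* their distinct ends, each together with one chain, at a cost of $O(1)$ sign tests initially and $O(1)$ per listed end. It suffices to test all possible first cells and all possible successors of listed cells.

Call a valid cell *regular* if it is confirmed at no fewer than half of the integer points of its core. Call a chain *regular* if its end and all its gates are regular.

**Lemma 9.** *For every $f$, the set $\mathcal R$ of ends of regular chains satisfies*
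$$\sum_{E\in\mathcal R}|\Lambda E\cap\mathbb Z^n|=O(\rho^n\log\rho).$$

*Proof.* For $E\in\mathcal R$, let $Z(E)$ be the set of integer points of its core at which it is confirmed. By (1), $|\lambda E\cap\mathbb Z^n|=O(|Z(E)|)$ for every constant $\lambda\ge1$. Let $\mathcal R(V)$ consist of the members of $\mathcal R$ whose affine hull is $V$, and put
$$U(V)=\bigcup_{E\in\mathcal R(V)}Z(E),\qquad\Sigma_k=\sum_{\dim V=k}|U(V)|.$$
By Lemmas 7 and 8, a point lies in $Z(E)$ for $O(\log\rho)$ cells $E\in\mathcal R(V)$. So it suffices to prove $\Sigma_k=O(\rho^n)$. This is clear for $k=n$. We show that $\Sigma_{k-1}=O(\Sigma_k)$.

Fix a $k$-dimensional flat $V$ and a functional $a$. Let $\mathcal T(V,a)$ be the set of thin cells $E\in\mathcal R(V)$ with $a(E)=a$. Go through them in order of decreasing volume, and select a cell if its set $Z(E)$ is disjoint from those already selected.

Every $E\in\mathcal T(V,a)$ is confirmed at a common point with a selected cell $E'$ of no smaller volume. By Lemma 8, $E\subseteq\kappa E'$ or $E'\subseteq\kappa E$. In the latter case, the semiaxes of $E'$ in the norm $\|\cdot\|_E$ are at most $\kappa$ and have product at least $1$, so each is at least $\kappa^{-n}$. In both cases $\Lambda E\subseteq CE'$. Therefore
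$$\Bigl|\mathbb Z^n\cap\bigcup_{E\in\mathcal T(V,a)}\Lambda E\Bigr|=O\Bigl(\Bigl|\bigcup_{E\in\mathcal T(V,a)}Z(E)\Bigr|\Bigr).\tag{5}$$

The number $\Sigma_{k-1}$ counts pairs $(H,z)$ with $\dim H=k-1$ and $z\in U(H)$. For such a pair, take a regular chain whose end has affine hull $H$ and contains $z$. Its last gate $E$ belongs to some $\mathcal T(V,a)$ with $\dim V=k$, and $z\in\Lambda E$ by (C3). The triple $(V,a,z)$ determines $H$, which is the layer of $a$ through $z$.

Hence $\Sigma_{k-1}$ is at most the sum of the left-hand sides of (5) over $V$ and $a$. For a fixed $V$, Lemma 7 shows that each point occurs on the right-hand side for only $O(1)$ functionals $a$. So this sum is $O(\Sigma_k)$. ∎

## 5. The splitting chain construction

Let $\ell=\ell_x$, and let $F$ be a flat of positive dimension spanned by points of $D$. A cell in a flat $V\supseteq F$ is *$(F,\ell)$-adapted* if it has a witness $(h,z)$ such that $z\in F$ and $h-\ell$ is a nonnegative constant on $F$. This is decided by $O(1)$ sign tests. A chain of adapted cells is *splitting* if its end $E$ is thin and $a(E)$ is not identically zero on $\vec F$.

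We use the following theorem [17]. For a convex body $S$ of dimension at most $n$, a multiple $G$ of its inertia ellipsoid, by a factor depending only on the dimension, satisfies
$$\tfrac1nG\subseteq S\subseteq G.\tag{6}$$
The ellipsoid $G$ is centred at the centroid of $S$ and depends continuously on $S$.

**Lemma 10.** *In the convex case, the chains of $(F,\ell)$-adapted cells have $O(\log\rho)$ different ends, and at least one of these chains is splitting.*

*Proof.* Order the adapted cells in a flat $V$ by the value of $h-\ell$ on $F$. Let $E$, with witness $(h,z)$, precede $E'$. Lemmas 5 and 6 give $z\in7E'$ and $2\alpha E^0\subseteq14E'^0$, so $E\subseteq\kappa E'$. Thus the family is nested. By Lemma 7 it has $O(\log\rho)$ members, and its thin members have $O(1)$ functionals. At most one layer of each functional contains $F$. So the chains visit $O(1)$ flats in total, which proves the first statement.

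We construct a splitting chain in four steps.

*Step 1: sections centred on $F$.* Let $\psi=\varphi-\ell$, $t_*=\min_F\psi$ and $p\in F\cap D$. For $t>t_*$ and $\xi\perp\vec F$, put
$$\Psi_t(\xi)=\int_{\mathbb R^n}\max\{0,\ t+\xi^\top(y-p)-\psi(y)\}\,dy .$$
The integrand is positive exactly on the interior of the convex body $S(t,\xi)=\{y:\psi(y)\le t+\xi^\top(y-p)\}$. The function $\Psi_t$ is convex and differentiable, and it tends to infinity with $|\xi|$.

Its minimizer $\xi_t$ is unique. Indeed, if $\xi\ne\xi'$ were both minimizers, then for every $y$ the integrand would be affine on $[\xi,\xi']$. This forces $S(t,\xi)=S(t,\xi')$. But then $(\xi-\xi')^\top(y-p)$ vanishes on the whole boundary of a convex body, which is impossible. Since $\Psi_t$ is convex and depends continuously on $t$, the minimizer $\xi_t$ is continuous in $t$.

Put $h_t(y)=\ell(y)+t+\xi_t^\top(y-p)$ and $S_t=\{\varphi\le h_t\}$. The gradient of $\Psi_t$ at $\xi_t$ is the projection of $\int_{S_t}(y-p)\,dy$ onto $\vec F^\perp$. It vanishes, so the centroid $z_t$ of $S_t$ lies in $F$.

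Let $G_t$ be the ellipsoid (6) for $S_t$. It depends continuously on $t$. Since $h_t=\ell+t$ on $F$, Lemma 6 applied at $z_s$ gives
$$z_s\in G_t,\qquad G_s^0\subseteq2nG_t^0\qquad(t_*<s\le t).\tag{7}$$
As $t\downarrow t_*$, the set $S_t\cap F$ shrinks to a point by strict convexity, while $G_t$ stays bounded by (7). So for every flat $V\supseteq F$ we have $\operatorname{vol}(G_t\cap V)\to0$, and hence $\mu(G_t\cap V)\to\infty$.

For a flat $V\supseteq F$, let $E(t,V)$ be a standard ellipsoid given by (S1) for $G_t\cap V$. As $z_t\in V$, we have $(G_t\cap V)^0=G_t^0\cap\vec V$.

*Step 2: the first cell.* Let $t_0=15W\rho^2$, $z=z_{t_0}$ and $G=G_{t_0}$. For $u\in\frac1nG^0$ we have $\psi(z+u)+\psi(z-u)\le2t_0$. By (3), $|z|^2+|u|^2\le54\rho^2$. Hence $|z|\le8\rho$ and $G^0\subseteq B_{8n\rho}$.

For $|u|\le\rho$, (3) gives $\psi(p\pm u)\le t_0$. By Lemma 6, $p\in G$ and $B_{\rho/2}\subseteq G^0$. These inclusions imply (C1) for $E(t_0,\mathbb R^n)$. They also give $\mu(G)\le\sqrt n/\rho\le\theta_n$, since $\rho$ is large.

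*Step 3: the descent.* Start from $(t,V)=(t_0,\mathbb R^n)$, and maintain the inequality $\mu(G_t\cap V)\le\theta_k$, where $k=\dim V$. Decrease $t$ until equality first holds. At that moment $E=E(t,V)$ satisfies $\theta_k/4\le\mu(E)\le\theta_k$, so it is thin.

If $a(E)$ is not identically zero on $\vec F$, we stop. Otherwise a layer $H$ of $a(E)$ contains $F$, and it meets $E$ at $z_t$. By (S1) and Lemma 2,
$$\mu(G_t\cap H)\le4\mu(E^0\cap\vec H)\le16n^2\theta_k=\theta_{k-1}.$$
We replace $V$ by $H$ and continue. The process stops at the latest when $V=F$.

Choose finitely many pairs $(t,V)$ along this path, including the first and last pair for each flat, so that consecutive parameters $t\ge s$ satisfy $G_t^0\subseteq2G_s^0$. The ellipsoids $E(t,V)$ satisfy (C1) and (C2).

To check (C3), let $E=E(t,V)$ precede $E'=E(s,V')$. By (7), $z_s\in E\cap E'$ and $E'^0\subseteq8nE^0$. So $E'\subseteq(16n+1)E$. If the two are consecutive and $y\in7E\cap V'$, then
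$$y-z_s\in8E^0\cap\vec V'\subseteq32G_t^0\cap\vec V'\subseteq64G_s^0\cap\vec V'\subseteq64E'^0 ,$$
so $y\in65E'$. This proves (C3). By (C1) and (C3), all these ellipsoids lie in $B_{\Lambda^2\rho}$, so they are cells.

*Step 4: the cells are adapted.* For $E=E(t,V)$ we have
$$z_t+4\alpha E^0\subseteq S_t\cap V\subseteq E.$$
By (N), the pair $(h_t,z_t)$ is a witness. It remains to show that $t\ge0$.

Suppose $t<0$, and put $S'=\{y\in V:\varphi(y)\le\ell(y)\}$. Lemma 6 gives $4\alpha E^0\subseteq S'-S'$. By (6), $S'$ contains a translate of $(2\alpha/n)E^0$. Since $\mu(E)<2\alpha/n$, the relative interior of $S'$ contains an integer point. As $\varphi(z_t)<\ell(z_t)$, we have $\varphi<\ell$ throughout this relative interior. This contradicts (3). ∎

## 6. The algorithm

Let $C_1\log\rho$ be the bound of Lemma 10. The following procedure attempts to prove that $\hat f\ge\ell$ on $F\cap D$. Any rejection terminates the whole algorithm.

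> **Procedure Verify$(F,\ell)$**
>
> 1. If $F=\{p\}$, reject if $\hat f(p)<\ell(p)$, and return otherwise.
> 2. List the ends of chains of $(F,\ell)$-adapted cells until a splitting chain appears. Reject if there is none among the first $C_1\log\rho$ listed chains.
> 3. Let $E$ be its end. For every layer $H$ of $a(E)$ that meets $7E\cap F\cap D$, call Verify$(\operatorname{aff}(H\cap F\cap D),\ell)$.

Each call makes $O(1)$ recursive calls, all in lower dimension. So Verify$(\mathbb R^n,\ell)$ uses $O(\log\rho)$ sign tests.

Call a chain an *$x$-chain* if $x\in\Lambda E_i$ for each of its cells $E_i$. Let $C_2$ be a sufficiently large constant.

> **Algorithm Test-Convex$(\varepsilon)$**
>
> 1. Draw $m=\lceil3/\varepsilon\rceil$ independent uniform points of $D$.
> 2. For each drawn point $x$, compute $\ell_x$ by Lemma 4, reject if this fails, and call Verify$(\mathbb R^n,\ell_x)$.
> 3. For each drawn point $x$, list the ends $E$ of $x$-chains, and reject if $\hat f$ is not convex on some $Q(E)\cup\{x\}$. Interrupt this step when $T=\lceil C_2m\log\rho\rceil$ chains have been listed in total.
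> 4. If step 3 was interrupted, repeat ten times: choose one of the $T$ listed chains uniformly at random; for its end and for each of its gates, choose a uniform integer point of the core, and reject if the cell is not confirmed at that point.
> 5. Accept.

**Theorem 1.** *Let $n$ be fixed, let $D$ be as in Section 2, and let $0<\varepsilon<1$. Convexity on $D$ has an $\varepsilon$-tester making $O(\varepsilon^{-1}\log\rho)$ calls to the $0$-order oracle. Discrete convicity on $D$ has an $\varepsilon$-tester making $O(\varepsilon^{-1}\log\rho)$ calls to the comparison oracle. Both testers have one-sided error, and the bounds hold in the worst case.*

*Proof.* The algorithm always uses $O(m\log\rho)$ sign tests, and each costs $O(1)$ evaluations of $f$. In the convex case it never rejects, by Lemmas 4, 8 and 10.

Now let $f$ be arbitrary. Let $X\subseteq D$ be the set of points that would pass steps 2 and 3 if step 3 were never interrupted. We claim that
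$$\ell_x(y)\le\hat f(y)\qquad\text{for all }x,y\in X.$$

Suppose that $\hat f(y)<\ell_x(y)$. Among the flats treated by Verify$(\mathbb R^n,\ell_x)$, take a flat $F\ni y$ of least dimension. It is not a point, because $x$ passed. Let $E_0,\dots,E_r$ be the splitting chain found for $F$. By (C1), $y\in\Lambda E_0$.

Assume that $E_0,\dots,E_i$ is a $y$-chain. Since $y\in X$, the function $\hat f$ is convex on $Q(E_i)\cup\{y\}$. The adapted witness $(h,z)$ of $E_i$ satisfies $\hat f(y)<\ell_x(y)\le h(y)$. So $y\in7E_i$ by Lemma 5, and if $i<r$ then $y\in\Lambda E_{i+1}$ by (C3). By induction, $y\in7E_r$. But then $y$ lies in one of the smaller flats of step 3 of Verify, contrary to the choice of $F$. The claim is proved.

Thus $f+\omega|y|^2$ is convex on $X$. The set $X$ is the same for all small $\omega$, so $f$ is convex on $X$ and agrees there with a convex function on $D$.

Let $f$ be $\varepsilon$-far from convex. Then $|D\setminus X|\ge\varepsilon|D|$, so with probability at least $1-e^{-3}$ some drawn point lies outside $X$. In that event, either the algorithm rejects in steps 2–3, or step 3 is interrupted.

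By Lemma 9, the expected number of pairs consisting of a drawn point $x$ and a cell $E\in\mathcal R$ with $x\in\Lambda E$ is $O(m\log\rho)$. For large $C_2$, Markov's inequality shows that this number is at most $T/2$ with probability at least $0.9$. If this holds and step 3 is interrupted, then at least half of the listed chains are not regular. Each trial in step 4 then rejects with probability at least $1/4$. Hence $f$ is accepted with probability at most
$$e^{-3}+0.1+(3/4)^{10}<1/3 .$$

To test discrete convicity, we run the algorithm on $M^f$ with $M$ sufficiently large. The sign of $\sum c_jM^{f(x_j)}$ is found with $O(1)$ comparisons: group the terms by equal values of $f$, and take the sign of the sum of coefficients in the highest group where this sum is nonzero. If there is no such group, the form is zero. The list of possible sign tests is finite, so a single $M$ realizes all these answers.

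By Lemma 1, if $f$ is discrete convic then $M^f$ is convex. If $M^f$ agrees with a convex function on a set $X$, then $f$ is discrete convic on $X$ and extends from $X$ to a discrete convic function on $D$. So if $f$ is $\varepsilon$-far from discrete convic, then $M^f$ is $\varepsilon$-far from convex. ∎

## 7. Lower bounds

In this section $D=\{-N,\dots,N\}^n$. Testers may be adaptive, may have two-sided error, and may use the $0$-order oracle. Optimality follows from known one-dimensional bounds.

**Theorem 2.** *For fixed $n$ and $N^{-1/2}\le\varepsilon\le1/9$, the oracle complexity of $\varepsilon$-testing convexity, and that of $\varepsilon$-testing discrete convicity, is $\Theta(\varepsilon^{-1}\log N)$.*

*Proof.* The upper bounds are given by Theorem 1. On a segment of $L$ points, $\Omega(\varepsilon^{-1}\log(\varepsilon L))$ evaluations are needed to $\varepsilon$-test convexity when $1/L\le\varepsilon\le1/9$ [6, Theorem 1.3]. The same bound holds for monotonicity of integer-valued functions when $1/L\le\varepsilon\le1/2$ [18].

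The function $f(x)=h(x_1)$ has the same relative distance from convexity as $h$. This gives the first lower bound.

For $h:\{0,\dots,N\}\to\mathbb Z$, put $f(x)=h(|x_1|)+|x_1|/(N+1)$. If $h$ is nondecreasing, then $f$ is a strictly increasing function of $|x_1|$, so it is discrete convic. On each line parallel to the first axis, any discrete convic function is nondecreasing in $|x_1|$ on at least one of the half-lines $x_1\ge0$ and $x_1\le0$. So if $h$ is $2\varepsilon$-far from nondecreasing, then $f$ is $\varepsilon$-far from discrete convic. ∎

A *distribution-free* tester also receives samples from an unknown distribution $\nu$ on $D$, and the distance between $f$ and $g$ is $\nu\{f\ne g\}$. Lemma 9 controls only the average cost of a point under the uniform distribution. The next theorem shows that this restriction cannot be removed in general.

**Theorem 3.** *A distribution-free $\frac15$-tester needs $\Omega(N^{1/8})$ samples and oracle calls in total to test convexity when $n\ge4$. It needs $\Omega(N^{1/12})$ to test discrete convicity when $n\ge5$.*

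*Proof.* The functions below may ignore additional coordinates, so let $n\in\{4,5\}$. Let $k$ be the largest integer with $6k^4\le N$ if $n=4$, and with $12k^6\le N$ if $n=5$. We may assume that $k$ is large.

*The geometry.* Consider the integer points $p=(a,b)$ with $1\le a\le k$ and $|b|\le2k^3$. Consider also the lines $b=sa+t$ with integers $1\le s\le k$ and $-k^2\le t\le k^3$. Each line contains $k$ of the points. Put
$$y(p)=3(a,b,a^2,ab,b^2),\qquad K=\operatorname{conv}\{y(p)\}\subset\mathbb R^5 .$$
The polynomials $(a-a_0)^2+(b-b_0)^2$ and $(b-sa-t)^2$ are affine functions of $y(p)$. Hence each $y(p)$ is a vertex of $K$, and the points of a line $l$ give a two-dimensional face $\Phi_l$. Two such faces have at most one vertex in common.

We need a convex function $e$ on $\mathbb R^n$ such that each of these vertices and faces $\Phi$ has an affine function $L_\Phi\le e$, with equality exactly on $\Phi$.

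- For $n=5$, take $e(z)=\operatorname{dist}(z,K)$, and let $L_\Phi$ be a small negative multiple of the corresponding affine function above.
- For $n=4$, let $\pi$ delete the last coordinate, and take $e(z)=\min_{w\in K}(w_5+R|z-\pi w|)$ with $R$ large. Both polynomials contain $b^2$ with coefficient $1$, so their affine functions have the form $(w_5-L_\Phi(\pi w))/3$. Then $L_\Phi\le e$, with equality exactly on $\pi\Phi$. All the sets $\Phi$ lie on the graph of $e$, so we may identify them with their projections.

Let $e'(z)=e(z)+\eta(|z|^2-nN^2-1)$. This function is convex and less than $e$ on $D$. Fix $\eta>0$ so small that $e'>L_\Phi$ on $D\setminus\Phi$ for every $\Phi$.

*The instances.* Given points $p_1,\dots,p_k$ and lines $l_1,\dots,l_k$, let $U$ be the union of all vertices and of the faces $\Phi_{l_i}$, with the vertices $y(p_i)$ removed. Put $f=e$ on $U\cap D$ and $f=e'$ on the rest of $D$.

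The distribution $\nu$ chooses $i$ uniformly, and then chooses uniformly among five integer points: $y(p_i)$, the three vertices of $\Phi_{l_i}$ with $a=1,2,3$, and the centroid of these three vertices.

If no $p_i$ lies on any $l_j$, then $f$ is convex. Indeed, at a point outside $U$, a support of $e'$ is a support of $f$. At a point of $U$, a suitable $L_\Phi$ is a support.

Suppose instead that $p_i\in l_i$ for every $i$, and let $L=L_{\Phi_{l_i}}$. The $i$-th centroid is a convex combination of the other four points with positive weights. We have $f=L$ at the centroid, $f\le L$ at the other four points, and $f<L$ at $y(p_i)$. This violates convexity. For $n=5$ it also violates discrete convicity, since $L=0$ on the face. Any function in the class must therefore differ from $f$ on one of the five points for every $i$. So $f$ is $\frac15$-far with respect to $\nu$.

*Indistinguishability.* A *random flag* consists of a point $(a,b)$ and the line of slope $s$ through it, where $a,s\in\{1,\dots,k\}$ and $b\in\{1,\dots,k^3\}$ are independent and uniform. It has the following properties.

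- Any given point or line occurs with probability at most $k^{-4}$.
- Given the point, the line is uniform among $k$ possibilities.
- Given the line, the point is uniform among $k$ possibilities, provided that $0\le t\le k^3-k^2$. This condition fails with probability at most $2/k$.

In the negative instance, the pairs $(p_i,l_i)$ are independent random flags. In the positive instance, the $2k$ objects come from $2k$ independent flags. There $p_i\in l_j$ has probability at most $k^{-3}$, so $f$ is convex with probability at least $1-1/k$.

Consider a tester with at most $q$ samples and $q$ oracle calls. We may draw the samples first, and reveal with each of them the object $p_i$ or $l_i$ that produced it. Define an ideal experiment in which the revealed objects come from independent flags, and the oracle answers according to the function built from these objects alone.

In either real instance, the sampled indices $i$ are distinct except with probability $q^2/k$. In that case the samples have the ideal distribution. Fix the samples and the tester's coins; this fixes its calls in the ideal experiment.

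A real answer can differ from the ideal one only at the vertex of an unrevealed $p_i$, or at a non-vertex point of the face of an unrevealed $l_i$. So each call guesses at most one object. Except with probability $2q/k$, all revealed lines satisfy the condition on $t$. Each guess then succeeds with probability at most $q/k+2k^{-3}$, where the first term accounts for the partners of revealed objects.

Thus both instances produce transcripts within total variation distance $O(q^2/k)$ of the ideal one. A correct tester therefore has $q=\Omega(\sqrt k)$, which gives the stated bounds. ∎

**Note.** We leave open the distribution-free complexity of testing convexity for $n=2,3$, and that of testing discrete convicity for $n=2,3,4$.
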